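\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption A}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bL}{\mathbf{L}} \newcommand{\bD}{\mathbf{D}} \newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}} \newcommand{\bH}{\mathbf{H}} \newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}} \newcommand{\bF}{\mathbf{F}}
\newcommand{\Lh}{\widehat{\mathbf{L}}} \newcommand{\Mh}{\widehat{M}}
\newcommand{\cK}{\mathcal{K}} \newcommand{\Kh}{\widehat{\mathcal{K}}}
\newcommand{\cP}{\mathcal{P}} \newcommand{\cV}{\mathcal{V}} \newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}} \newcommand{\cJ}{\mathcal{J}} \newcommand{\cF}{\mathcal{F}}
\newcommand{\fS}{\mathfrak{S}} \newcommand{\fT}{\mathfrak{T}} \newcommand{\fG}{\mathfrak{G}}
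\newcommand{\sA}{\mathsf{A}} \newcommand{\sK}{\mathsf{K}}

\begin{document}
\begin{frontmatter}
\title{An asymptotically optimal Stein-based solver for weak-constraint 4D-Var with Gaussian tangent linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Time-parallel solvers for weak-constraint 4D-Var replace the tangent linear models $M_1,\dots,M_N$ by a surrogate inside the preconditioner. Palitta and Tabeart proposed a single frozen matrix, which yields a Stein operator. We ask how this idea should be corrected when the $M_i$ vary strongly, and whether any other algorithm could use the true models more efficiently. We answer both questions on average, for jointly Gaussian $M_i$ with a common mean and with fluctuations spread over many entries. The fluctuations need not be small. The state dimension tends to infinity, and $N$ may also grow if the state is fully observed.

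We construct a preconditioner, asymptotically the harmonic mean of the saddle point matrix, and a short recurrence. For any deterministic right-hand side and bounded quadratic norm, they attain the smallest possible limiting mean-square error after every fixed number of sequential model runs. The comparison class contains all adaptive, nonlinear and randomised algorithms with a limited, but growing, number of parallel products per run. For non-reciprocal fluctuations, such as those with independent entries, the preconditioner consists of the Stein operator of the mean model and two self-consistent inflation terms. The optimal error curve is explicit. For randomly perturbed data its sum equals the mean relative inflation. If, in addition, the fluctuations are independent and isotropic and a positive fraction of the state is observed, this curve decays geometrically at a rate independent of $N$, even for unstable models.
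\end{abstract}

\begin{keyword}
4D-Var \sep preconditioning \sep Stein equations \sep average-case complexity \sep random matrices
\end{keyword}
\end{frontmatter}

\section{Introduction}

Data assimilation estimates the trajectory of a dynamical system from a forecast and noisy observations. In weak-constraint four-dimensional variational assimilation (4D-Var) \cite{Tre}, the states $x_0,\dots,x_N\in\mathbb{R}^s$ minimise
\[
J(x)=\|x_0-x_b\|_{B^{-1}}^2+\sum_{i=0}^N\|y_i-\mathcal H(x_i)\|_{R^{-1}}^2+\sum_{i=1}^N\|x_i-\mathcal M_i(x_{i-1})\|_{Q^{-1}}^2 .
\]
Here $x_b$ is the background state, $y_i$ are the observations, $\mathcal H$ is the observation operator and $\mathcal M_i$ is the forecast model. The error covariances $B$, $R$ and $Q$ are positive definite.

Each Gauss--Newton step \cite{CTH} leads to a linear system involving the tangent linear models $M_1,\dots,M_N$. In large applications, products with these matrices and their transposes dominate the cost. The saddle point formulation of Fisher and G\"urol \cite{FG} allows all $2N$ products to run at once. What remains to be minimised is the number of such parallel runs that must follow one another.

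To preserve this parallelism, preconditioners approximate the model term, for example by replacing some or all of the $M_i$ by zero or the identity \cite{FG,GGST,TP}, or by a randomised low-rank approximation \cite{DLSV}; see \cite{HTH} for recent software. Palitta and Tabeart \cite{PT} replace every $M_i$ by one matrix $\Mh$, so that the model term becomes a Stein operator. They compare several choices of $\Mh$, among them a Karcher mean. With the observation term included, their method needs very few iterations when the $M_i$ are close together. They report that this gain disappears as the $M_i$ move apart, and suggest that extra terms might compensate for the mismatch. This raises three questions. Which matrix should be frozen? What are the missing terms? How far is the resulting method from the best conceivable one?

In this work we answer these questions for high-dimensional Gaussian $M_i$, a classical idealisation of chaotic tangent dynamics \cite{New}. Correlations in space and time are allowed, and $\|M_i-M_j\|$ may be of order one. The precise hypotheses are collected in Assumption A below.
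\begin{itemize}
\item One explicit recurrence asymptotically minimises the mean-square error after every fixed number of sequential runs, among all algorithms of limited parallel width (Theorem~\ref{th:main}). The upper and lower bounds agree, with no constant factor between them.
\item If the fluctuations are non-reciprocal, that is, nearly uncorrelated with their transposes, its preconditioner is Stein-based. The frozen matrix is the arithmetic mean $\E M_i$. The missing terms are an inflation of the model error covariance and an inflation of the observation term, each determined by the other.
\item With probability tending to one, the recurrence converges geometrically for all right-hand sides at once. This part also holds for sums of small independent non-Gaussian fluctuations (Theorem~\ref{th:uniform}).
\item For randomly perturbed data, the optimal relative errors sum exactly to the mean relative inflation (Theorem~\ref{th:sum}). For independent isotropic fluctuations and a positive observed fraction, they decay geometrically, uniformly in $N$ (Corollary~\ref{cor:N}).
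\end{itemize}
The optimality result is asymptotic in $s$, and $N$ stays bounded unless the state is fully observed. It assumes that the law of the $M_i$ is known and that the right-hand side carries no information about their realisation. Only products with the true models are counted; work with the preconditioner is free.

The analyses in \cite{GGST,TP,PT} bound the eigenvalues of particular preconditioned matrices, and we know of no earlier result that identifies an optimal 4D-Var solver. For general linear systems, there are worst-case lower bounds for all matrix--vector algorithms \cite{BHSW,DEM}; those in \cite{DEM} match Krylov methods up to a constant factor in the iteration count. The average-case optimal methods of \cite{PS,DPS,LP} optimise scalar recurrence coefficients, for a given preconditioner or none. The closest results to Theorem~\ref{th:main} are those of Celentano, Montanari and Wu \cite{CMW,MW}. They show that approximate message passing is optimal for recovering a planted signal from a matrix with independent, identically distributed noise entries, among first-order methods with regular update maps. We treat the solution of a linear system with a general deterministic part and correlated entries, and allow arbitrary measurable algorithms with a growing number of products per run.

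Several ingredients are borrowed. Our preconditioner solves a matrix Dyson equation \cite{HT,HRS,AEK}, a closure familiar in turbulence since Kraichnan \cite{Kra}. That such equations describe mean resolvents is well known; see, e.g., \cite{BBH}. Our memory term is an Onsager correction, and we use the Gaussian conditioning technique of \cite{Bol,BM}. The recurrence is also a matrix-valued, stationary relative of Widlund's method \cite{Wid}. The operator model in Appendix A comes from free probability \cite{Leh}.

Section~\ref{sec:form} fixes the linear system, the random models and the class of solvers. Section~\ref{sec:new} presents the method and the main results. Section~\ref{sec:iso} treats independent isotropic fluctuations, and Section~\ref{sec:ex} solves an example in closed form. Section~\ref{sec:concl} concludes. The longer proofs are in Appendix A, and pseudocode is in Appendix B.

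We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|u\|_W^2=u^TWu$, $\langle X,Y\rangle=\tr(X^TY)$, and $\preceq$ for the positive semidefinite order. Fraktur letters denote linear maps acting on matrices. The letter $c$ denotes constants that do not depend on the problem size.

\section{Linear system formulations}\label{sec:form}

Let $n=(N+1)s$ and let $H$ be the linearised observation operator. Following \cite{PT}, put $\bD=\diag(B,Q,\dots,Q)$, $\bR=I_{N+1}\otimes R$, $\bH=I_{N+1}\otimes H$ and
\[
\bL=\begin{pmatrix}I\\-M_1&I\\&\ddots&\ddots\\&&-M_N&I\end{pmatrix},\qquad
\bG=\bH^T\bR^{-1}\bH,\qquad \bS=\bL^T\bD^{-1}\bL+\bG .
\]
Given the model misfits $b$ and the innovations $d$, the increment solves $\bS\,\delta x=\bL^T\bD^{-1}b+\bH^T\bR^{-1}d$. We use the saddle point form with the observation multiplier eliminated and the sign of the last row reversed:
\begin{equation}\label{eq:K}
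\cK u=f,\qquad \cK=\begin{pmatrix}\bD&\bL\\-\bL^T&\bG\end{pmatrix},\quad
u=\begin{pmatrix}\delta\eta\\ \delta x\end{pmatrix},\quad
f=\begin{pmatrix}b\\ \bH^T\bR^{-1}d\end{pmatrix}.
\end{equation}
We allow any $f\in\mathbb{R}^{2n}$. Block elimination gives
\begin{equation}\label{eq:Kinv}
\cK^{-1}=\begin{pmatrix}\bD^{-1}-\bD^{-1}\bL\bS^{-1}\bL^T\bD^{-1}&-\bD^{-1}\bL\bS^{-1}\\ \bS^{-1}\bL^T\bD^{-1}&\bS^{-1}\end{pmatrix}.
\end{equation}
Both diagonal blocks of $\cK^{-1}$ are positive semidefinite, because so is the symmetric part $\cE=\diag(\bD,\bG)$ of $\cK$.

Let $\Sigma$ be the lower shift matrix of order $N+1$ and let $\Lh=I_{N+1}\otimes I_s-\Sigma\otimes\Mh$ be the Stein operator of \cite{PT}. The matrix $\Delta=\Lh-\bL$ has subdiagonal blocks $M_i-\Mh$ and no other nonzero blocks. We split
\[
\cK=\Kh+\cV,\qquad \Kh=\begin{pmatrix}\bD&\Lh\\-\Lh^T&\bG\end{pmatrix},\qquad
\cV=\begin{pmatrix}0&-\Delta\\ \Delta^T&0\end{pmatrix}.
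\]
The Schur complement of $\Kh$ is the preconditioner of \cite{PT} with the whole observation term included.

\subsection{Random tangent linear models}

We consider a sequence of problems with $s\to\infty$. All limits refer to this sequence unless stated otherwise.

\begin{assumption}
There are constants $\beta,\sigma>0$, and a number $w>0$ for each problem, such that the following hold.
\begin{itemize}
\item[(a)] The norms of $\Mh$, $\bD$, $\bD^{-1}$ and $\bG$ are at most $\beta$. Moreover, $N\le\beta$ or $\bG\succeq\beta^{-1}I$.
\item[(b)] The entries of $M_1,\dots,M_N$ are jointly Gaussian, $\E M_i=\Mh$, and
\[
\|\E\Delta\Delta^T\|\le\sigma^2,\qquad \|\E\Delta^T\Delta\|\le\sigma^2,\qquad
\E\langle X,\Delta\rangle^2\le\|X\|_F^2/w\quad\text{for all }X .
\]
\item[(c)] $n\log n/w^2\to0$.
\end{itemize}
\end{assumption}

Condition (c) says that the fluctuations are spread over many entries. The basic example is
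\begin{equation}\label{eq:iso}
M_i=\Mh+\sigma s^{-1/2}Z_i ,
\end{equation}
where $Z_1,\dots,Z_N$ are independent and have independent standard Gaussian entries. Then $w=s/\sigma^2$, and (c) holds if $N\log s=o(s)$. For bounded $N$ one may also give the $Z_i$ an arbitrary temporal correlation matrix. Variance profiles and spatial correlations are allowed as well.

Condition (a) implies
\begin{equation}\label{eq:stab}
\|\cK^{-1}\|\le c\,(1+\|\bL\|)^c .
\end{equation}
Indeed, if $\bG\succeq\beta^{-1}I$ then $\cE\succeq\beta^{-1}I$ and $\|\cK^{-1}\|\le\beta$. If $N\le\beta$, use \eqref{eq:Kinv} with $\bS^{-1}\preceq\bL^{-1}\bD\bL^{-T}$ and $\bL^{-1}=\sum_{j=0}^N(I-\bL)^j$.

The covariance of the fluctuations enters through the map
\[
\fS_*[X]=\E[\cV X\cV^T]=\E\begin{pmatrix}\Delta X_{22}\Delta^T&-\Delta X_{21}\Delta\\-\Delta^TX_{12}\Delta^T&\Delta^TX_{11}\Delta\end{pmatrix}.
\]
Let $\fS_{\rm d}[X]$ be its block diagonal part. We call the fluctuations \emph{non-reciprocal} if
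\[
\sup_{\|X\|\le1}\|\E[\Delta X\Delta]\|\to0 .
\]
This holds whenever the entries are independent. In that case $\E[\Delta X\Delta]$ is the Hadamard product of $X^T$ with the matrix of variances, whose rows have length at most $\sigma w^{-1/2}$.

We set $\fS=\fS_{\rm d}$ for non-reciprocal fluctuations and $\fS=\fS_*$ otherwise. In both cases $\fS$ preserves $\preceq$, commutes with transposition, is self-adjoint for $\langle\cdot,\cdot\rangle$, and satisfies
\begin{equation}\label{eq:close}
\|\fS[X]\|\le\sigma^2\|X\|,\qquad \sup_{\|X\|\le1}\|\fS[X]-\fS_*[X]\|\to0 .
\end{equation}

\subsection{Time-parallel solvers}

A \emph{$k$-round solver of width $m$} knows $f$, $\Kh$ and the law of $\Delta$. It may use an independent random seed and unlimited computation. In each of $k$ rounds it chooses $m$ vectors $y$, as measurable functions of everything it has seen, and receives the products $\cK y$. It then returns a measurable estimate $\widetilde u$ of $u$. One round thus applies every $M_i$ and every $M_i^T$ to $m$ vectors simultaneously.

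The class contains GMRES, MINRES and CG with any preconditioner that does not depend on the realisation of $\Delta$. It also contains block methods, and randomised or limited-memory preconditioners assembled from the products. Some limit on $m$ is necessary, since one round of width $s$ reveals all the $M_i$. For the same reason, preconditioners that read a whole matrix $M_i$ lie outside our comparison.

\section{A new preconditioning operator}\label{sec:new}

We define the preconditioner $\cP$ as a solution of
\begin{equation}\label{eq:dyson}
\cP=\Kh+\Xi,\qquad \Xi=\fS[\cP^{-1}],
\end{equation}
and associate with it the order-preserving map
\[
\fT[W]=\fS[\cP^{-T}W\cP^{-1}] .
\]
The next result selects the solution. It needs no smallness of $\sigma$ and, for bounded $N$, no invertibility of $\bG$.

\begin{proposition}\label{pr:exist}
Let Assumption A(a),(b) hold. The iteration $\cP_0=\Kh$, $\cP_{j+1}=\Kh+\fS[\cP_j^{-1}]$ is well defined and converges to a solution $\cP$ of \eqref{eq:dyson}. Its inverse has the form
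\[
\cP^{-1}=\begin{pmatrix}\Lambda&-\bF^T\\ \bF&\bC\end{pmatrix},\qquad \Lambda\succeq0,\quad \bC\succeq c_1^{-1}I,
\]
where $c_1=\|\bD^{-1}\|(1+\|\Mh\|+2\sigma)^2+\|\bG\|$. There are $c$ and $\theta_0<1$, depending only on $\beta$ and $\sigma$, such that $\|\cP\|,\|\cP^{-1}\|\le c$ and $\|\fT^j[I]\|\le c\,\theta_0^{2j}$ for all $j\ge0$.
\end{proposition}

For non-reciprocal fluctuations, \eqref{eq:dyson} reads
\begin{equation}\label{eq:stein}
\cP=\begin{pmatrix}\bD+\Xi_1&\Lh\\-\Lh^T&\bG+\Xi_2\end{pmatrix},\qquad
\Xi_1=\E[\Delta\bC\Delta^T],\quad \Xi_2=\E[\Delta^T\Lambda\Delta].
\end{equation}
The Stein operator of the mean model is retained. The term $\Xi_1$ is the extra model error created when the mismatch acts on an analysis error of covariance $\bC$. The term $\Xi_2$ is its adjoint counterpart, and acts like additional observations. For $\fS=\fS_*$, the only change in the form of \eqref{eq:stein} is that $\Lh$ becomes $\Lh-\E[\Delta\bF\Delta]$.

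We use $\cP$ in the recurrence
\begin{equation}\label{eq:iter}
u_{-1}=0,\qquad u_0=\cP^{-1}f,\qquad
u_{k+1}=u_k+\cP^{-1}\bigl(f-\cK u_k-\Xi\,(u_k-u_{k-1})\bigr).
\end{equation}
Computing $u_k$ takes $k$ rounds of width one, and no inner products. Our main result is that wider or more elaborate solvers cannot do better.

\begin{theorem}\label{th:main}
Let Assumption A hold and fix $k\ge0$. Let $f$ and $W$ be deterministic, with $\|f\|\le1$ and $0\preceq W\preceq I$, and put
\begin{equation}\label{eq:ek}
e_k(f,W)=\sum_{j>k}u_0^T\,\fT^j[W]\,u_0 .
\end{equation}
\begin{itemize}
\item[(i)] The iterates \eqref{eq:iter} satisfy $\E\|u-u_k\|_W^2=e_k(f,W)+o(1)$. Also $\E\|u\|_W^2=e_{-1}(f,W)+o(1)$.
\item[(ii)] If $mn\log n/w^2\to0$, every $k$-round solver of width $m$ satisfies
\[
\E\|u-\widetilde u\|_W^2\ \ge\ e_k(f,W)-o(1).
\]
\item[(iii)] $\|\E[\cK^{-1}]-\cP^{-1}\|\to0$.
\end{itemize}
The $o(1)$ terms are uniform in $f$, in $W$ and in the solver.
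\end{theorem}

The recurrence depends neither on $W$ nor on the iteration budget. It is therefore optimal for the whole trajectory and for the final state alone, and it stays optimal wherever it is stopped. For the model \eqref{eq:iso} with bounded $N$, part (ii) covers all widths $m=o(s/\log s)$, which is within a logarithm of the width that reveals the whole system.

Part (iii) bears on the choice of mean discussed in \cite{PT}: the preconditioner is asymptotically the harmonic mean $(\E[\cK^{-1}])^{-1}$ of the saddle point matrix. It also identifies $\bC$ with the mean analysis error covariance $\E[\bS^{-1}]$, up to $o(1)$.

\subsection{On the convergence for a single realisation}

Theorem~\ref{th:main} fixes $k$ before $s\to\infty$. On its own, it does not exclude that \eqref{eq:iter} eventually diverges at a given size. The following result rules this out with high probability, under weaker hypotheses. Define
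\[
\rho=\inf_{j\ge1}\ \limsup_{s\to\infty}\|\fT^j[I]\|^{1/(2j)}\le\theta_0<1 .
\]

\begin{theorem}\label{th:uniform}
Let Assumption A(a),(b) hold and suppose that $(\log n)^3/w\to0$. For each $\theta\in(\rho,1)$ there is a constant $c$ such that, with probability tending to one,
\[
\|u-u_k\|\le c\,\theta^k\|f\|\qquad\text{for all $k\ge0$ and all $f\in\mathbb{R}^{2n}$}.
\]
The conclusion remains true if, instead of being Gaussian, $\Delta$ is a sum of independent centred matrices whose norms are uniformly $o((\log n)^{-2})$.
\end{theorem}

Here $f$ may depend on the $M_i$, and the fluctuations may be banded with polylogarithmic bandwidth. Under Assumption A the factor $\rho$ cannot be improved by any solver covered by Theorem~\ref{th:main}. Indeed, some unit vector $f$ has $e_k(f,I)\ge\|\fT^{k+1}[I]\|/\|\cP\|^2$, and the upper limit of this quantity is at least $\rho^{2k+2}/c$.

\subsection{Influence of the inflation terms}

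We now relate the optimal errors to the size of $\Xi_1$ and $\Xi_2$. Let $b\sim\mathcal N(0,\bD)$ and $d\sim\mathcal N(0,\bR)$ be independent of each other and of the $M_i$. These are the data used to generate analysis perturbations, since they give $\delta x\sim\mathcal N(0,\bS^{-1})$. Then $f\sim\mathcal N(0,\cE)$. Assume $H\ne0$, extend \eqref{eq:ek} to all $f$ and $W$, and define
\[
\varepsilon_k=\frac{\E_f\,e_k(f,\cE)}{\E_f\,e_{-1}(f,\cE)} .
\]

\begin{theorem}\label{th:sum}
For every $N$ and $s$ we have $\E_f\,e_{-1}(f,\cE)=2\tr(\bG\bC)$ and
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\varepsilon_k=\overline\Gamma:=\frac{\tr(\Xi_1\Lambda)}{\tr(\bD\Lambda)}=\frac{\tr(\Xi_2\bC)}{\tr(\bG\bC)}
\le\frac{n}{\tr(\bG\bC)}-1\le\frac{c_1s}{\tr(H^TR^{-1}H)} .
\end{equation}
In particular $\varepsilon_k\le\overline\Gamma/(k+1)$. If $\fS=\fS_{\rm d}$ and $\Gamma=\lambda_{\max}(\bD^{-1}\Xi_1)$, then also
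\begin{equation}\label{eq:geo}
\varepsilon_k\le\Bigl(\Gamma+\frac12\Bigr)\Bigl(\frac{\Gamma}{1+\Gamma}\Bigr)^{(k+1)/2}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\Omega=\diag(\Lambda,\bC)$ and $\Xi_0=\fS[\Omega]=\diag(\Xi_1,\Xi_2)$. The symmetric parts of $\cP^{-1}$ and $\cP$ are $\Omega$ and $\cE+\Xi_0$, so
\begin{equation}\label{eq:ward}
\Omega=\cP^{-T}(\cE+\Xi_0)\cP^{-1}=\cP^{-1}(\cE+\Xi_0)\cP^{-T}.
\end{equation}
The first equality gives $\fT[\cE+\Xi_0]=\Xi_0$. Since $\fT^j\to0$, telescoping shows that $\sum_{j>k}\fT^j[\cE]$ equals $\fT^k[\Xi_0]$ for $k\ge0$, and equals $\cE+\Xi_0$ for $k=-1$.

The adjoint of $\fT$ is $\fT^*[X]=\cP^{-1}\fS[X]\cP^{-T}$. By the second equality in \eqref{eq:ward}, the covariance of $u_0$ is $\cP^{-1}\cE\cP^{-T}=\Omega-\fT^*[\Omega]$. With $t_k=\langle\Omega,\fT^k[\Xi_0]\rangle\ge0$ we obtain
\[
\E_f\,e_k(f,\cE)=t_k-t_{k+1}\quad(k\ge0),\qquad \E_f\,e_{-1}(f,\cE)=\langle\Omega,\cE\rangle .
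\]
Next, $\tr(\Xi_1\Lambda)=\E\tr(\Delta\bC\Delta^T\Lambda)=\tr(\Xi_2\bC)$. Taking traces of the two diagonal blocks of $\cP\cP^{-1}=I$ gives $\tr((\bD+\Xi_1)\Lambda)=\tr((\bG+\Xi_2)\bC)$. Hence $\tr(\bD\Lambda)=\tr(\bG\bC)$, and the stated identities follow. The Schur complement $\bC^{-1}$ dominates $\bG+\Xi_2$, so $\tr((\bG+\Xi_2)\bC)\le n$. Together with $\bC\succeq c_1^{-1}I$, this proves \eqref{eq:sum}. The sequence $\varepsilon_k$ is nonincreasing, so $\varepsilon_k\le\overline\Gamma/(k+1)$.

For \eqref{eq:geo} we may assume $\Gamma>0$. Write $\fS=\fS_1+\fS_2$, where $\fS_1$ produces the upper diagonal block and $\fS_2$ the lower one. These two maps are adjoint to each other. For block diagonal $X$, let $\fG[X]$ be the block diagonal part of $\cP^{-T}X\cP^{-1}$. With $\cJ=\diag(I,-I)$ we have $\cP^T=\cJ\cP\cJ$, so $\fG$ is self-adjoint. Now
\[
t_k=\sum_{\omega\in\{1,2\}^{k+1}}t_\omega,\qquad
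t_\omega=\langle\Omega,\fS_{\omega_0}\fG\,\fS_{\omega_1}\cdots\fG\,\fS_{\omega_k}[\Omega]\rangle\ge0 .
\]
Taking adjoints shows that $t_\omega$ is unchanged if $\omega$ is reversed and its letters $1$ and $2$ are exchanged. This operation turns the number $\nu(\omega)$ of ones into $k+1-\nu(\omega)$.

Let $\kappa=1+1/\Gamma$. Then $(\kappa\fS_1+\fS_2)[\Omega]\preceq\cE+\Xi_0$, so \eqref{eq:ward} gives $\fG(\kappa\fS_1+\fS_2)[\Omega]\preceq\Omega$. The symmetry above and the arithmetic--geometric mean inequality yield
\[
\kappa^{(k+1)/2}\,t_k\le\sum_\omega\kappa^{\nu(\omega)}t_\omega\le\langle\Omega,(\kappa\fS_1+\fS_2)[\Omega]\rangle
=(\kappa+1)\tr(\Xi_1\Lambda)\le(2\Gamma+1)\tr(\bD\Lambda).
\]
Since $\varepsilon_k\le t_k/(2\tr(\bD\Lambda))$, we obtain \eqref{eq:geo}.
\end{proof}

Suppose that Assumption A holds and that $\tr(H^TR^{-1}H)/s$ is bounded below. Averaging Theorem~\ref{th:main} over $f$ then shows that $\varepsilon_k$ is, up to $o(1)$, the smallest value of $\E\|u-\widetilde u\|_\cE^2/\E\|u\|_\cE^2$ over the solvers in that theorem. So $\overline\Gamma$ is the area under the optimal convergence curve, and measures how sequential the problem is. The quantity $\tr(\bG\bC)$ is, up to $o(n)$, the mean number of degrees of freedom for signal. The last bound in \eqref{eq:sum} does not depend on $N$.

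\subsubsection{Algorithmic considerations}

The operator $\cP$ depends only on the statistics of the models. It can be computed once, by the iteration in Proposition~\ref{pr:exist}, and reused for every realisation. In the case \eqref{eq:stein}, applying $\cP^{-1}$ reduces to a solve with
\begin{equation}\label{eq:schur}
\bC^{-1}=\Lh^T(\bD+\Xi_1)^{-1}\Lh+\bG+\Xi_2 .
\end{equation}
This has the form treated in \cite{PT} by the Woodbury identity and Stein equations, with modified weights and an observation term of higher rank. We do not analyse the cost of this inner solve.

\section{Independent isotropic fluctuations}\label{sec:iso}

For the model \eqref{eq:iso}, the inflation terms have Kronecker form:
\[
\Xi_1=\diag(\xi_0,\dots,\xi_N)\otimes I_s,\qquad \Xi_2=\diag(\chi_0,\dots,\chi_N)\otimes I_s .
\]
Let $C_i$ and $\Lambda_i$ denote the $s\times s$ diagonal blocks of $\bC$ and $\Lambda$. Then $\xi_0=\chi_N=0$, and \eqref{eq:dyson} reduces to $2N$ scalar equations,
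\begin{equation}\label{eq:scalars}
\xi_i=\frac{\sigma^2}{s}\tr C_{i-1},\qquad \chi_{i-1}=\frac{\sigma^2}{s}\tr\Lambda_i,\qquad i=1,\dots,N .
\end{equation}
Thus $\Gamma$ is controlled by the average analysis error variance. The next result bounds this variance uniformly in $N$. It does not assume that $\Mh$ is stable, or that its unstable directions are observed.

\begin{proposition}\label{pr:flux}
Consider the model \eqref{eq:iso}. Suppose that the norms of $\Mh$, $\bD$, $\bD^{-1}$ and $\bG$ are at most $\beta$, and that $\tr(H^TR^{-1}H)\ge\gamma s$ with $\gamma>0$. Then, for all $N$ and $s$, the number $\Gamma$ is bounded by a constant depending only on $\beta$, $\sigma$ and $\gamma$.
\end{proposition}

\begin{corollary}\label{cor:N}
Under the hypotheses of Proposition~\ref{pr:flux}, there are $c$ and $\theta<1$, depending only on $\beta$, $\sigma$ and $\gamma$, such that $\varepsilon_k\le c\,\theta^k$ for all $k$, $N$ and $s$. For $f\sim\mathcal N(0,\cE)$ independent of the models, and for every fixed $N$ and $k$,
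\[
\limsup_{s\to\infty}\frac{\E\|u-u_k\|_\cE^2}{\E\|u\|_\cE^2}\le c\,\theta^k .
\]
\end{corollary}

\begin{proof}
Combine Proposition~\ref{pr:flux}, the bound \eqref{eq:geo} and Theorem~\ref{th:main}(i).
\end{proof}

\section{A closed-form example}\label{sec:ex}

Take the model \eqref{eq:iso} with $\Mh$ orthogonal, $B=Q=qI$, $H=I$ and $R=rI$. Put $\tau=\sqrt{r/q}$. Large values of $\tau$ correspond to a nearly strong constraint.

\begin{proposition}\label{pr:ex}
In this example $\varepsilon_k$ does not depend on $s$, and for each $k$
\[
\lim_{N\to\infty}\varepsilon_k=\Bigl(\frac{\Gamma_\infty}{1+\Gamma_\infty}\Bigr)^{k+1},
\]
where $\Gamma_\infty\le\sigma^2\tau/2$ is the positive root of $\Gamma_\infty\sqrt{4+(1+\Gamma_\infty)^2/\tau^2}=\sigma^2\tau$.
\end{proposition}

The state is fully observed, so Theorem~\ref{th:main} applies as $N,s\to\infty$ with $N\log s=o(s)$. Proposition~\ref{pr:ex} therefore gives the exact limiting number of rounds for each tolerance.

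A perturbation bound would measure the mismatch by $\|\cE^{-1/2}\cV\cE^{-1/2}\|=\tau\max_i\|M_i-\Mh\|$, which tends to $2\sigma\tau$. The optimal number of rounds is governed by $\sigma^2\tau$ instead, and is much smaller when $\sigma$ is small. Table~\ref{tab} illustrates the difference.

\begin{table}[h]
\centering
\begin{tabular}{r|cccc}
$\tau$ & $2\sigma\tau$ & $\Gamma_\infty$ & error factor per round & rounds for relative error $10^{-4}$\\ \hline
40 & 4 & 0.05 & 0.22 & 6\\
400 & 40 & 0.50 & 0.58 & 16\\
4000 & 400 & 5.00 & 0.91 & 101
\end{tabular}
\caption{Optimal limiting root-mean-square convergence for $\sigma=0.05$. The entries are evaluated from Proposition~\ref{pr:ex}; they are not numerical experiments.}\label{tab}
\end{table}

\section{Conclusions and outlook}\label{sec:concl}

Under Assumption A, freezing the tangent linear model loses nothing when the fluctuations are non-reciprocal. The Stein operator of the mean model, with two inflation terms and one memory term, asymptotically matches every solver of limited width at every fixed iteration count. For general Gaussian fluctuations satisfying Assumption A, the same is true once the Stein operator itself is corrected.

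Several questions remain. The lower bound is proved only for Gaussian fluctuations satisfying (c), so it does not cover narrowly banded models. It concerns deterministic norms, which excludes the norm induced by the random Hessian $\bS$. The $o(1)$ terms have not been quantified. Finally, it would be useful to estimate $\fS$ from an ensemble of forecasts and to test \eqref{eq:iter} on a nonlinear assimilation system.

\section*{Appendix A}

Besides Gaussian integration by parts and the Gaussian Poincar\'e inequality, we use four published results. The $g_\alpha$ are independent standard Gaussian variables. Theorem numbers for \cite{BBH,BH} refer to the arXiv texts.
\begin{itemize}
\item[(T1)] \cite[Theorem 2.1]{BBH}. Let $X=A_0+\sum g_\alpha A_\alpha$ have Hermitian coefficients of order $p\ge2$. Let $X_{\rm free}=A_0\otimes1+\sum A_\alpha\otimes s_\alpha$, where the $s_\alpha$ form a free semicircular family. Put $\sigma_X^2=\|\sum A_\alpha^2\|$, and let $v_X^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $c\,\bigl((v_X\sigma_X)^{1/2}(\log p)^{3/4}+v_Xt\bigr)$ of the spectrum of $X_{\rm free}$.
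\item[(T2)] \cite[Theorem 2.5]{BH}. Let $X'$ be $A_0$ plus a sum of independent centred Hermitian matrices of norm at most $\varrho$, with the same covariance as $X$. With probability at least $1-pe^{-t}$, the Hausdorff distance between the spectra of $X$ and $X'$ is at most $c\,(v_Xt^{1/2}+\varrho^{1/3}\sigma_X^{2/3}t^{2/3}+\varrho t)$.
\item[(T3)] \cite[Theorem 2.2]{Pis}. If $F$ is a polynomial map into a normed space and $g'$ is an independent copy of $g$, then $\E\|F(g)-\E F(g)\|\le\frac\pi2\,\E\|DF(g)[g']\|$.
\item[(T4)] \cite[Theorem 4.1.1]{Tro}. For skew-symmetric $A_\alpha$ of order $p$, we have $\E\|\sum g_\alpha A_\alpha\|\le(2\log 2p)^{1/2}\|\sum A_\alpha A_\alpha^T\|^{1/2}$.
\end{itemize}
We apply (T1) and (T2) to a non-Hermitian matrix $X$ through its dilation $\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$.

\begin{proof}[Proof of Proposition~\ref{pr:exist}]
Write $\Delta=\sum g_\alpha\Delta_\alpha$ as a finite sum, and let $\cA^+_\alpha=\left(\begin{smallmatrix}0&-\Delta_\alpha\\0&0\end{smallmatrix}\right)$ and $\cA_\alpha^-=-(\cA_\alpha^+)^T$. If $\fS=\fS_*$, put $\cA_\alpha=\cA^+_\alpha+\cA^-_\alpha$. If $\fS=\fS_{\rm d}$, let $\{\cA_\alpha\}$ enumerate all the matrices $\cA_\alpha^\pm$. In both cases $\fS[X]=\sum\cA_\alpha^TX\cA_\alpha$.

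Consider the Hilbert space whose orthonormal basis is the set of finite words in the letters $\alpha$, including the empty word $\emptyset$. Let $\ell_\alpha$ map the word $\omega$ to $\alpha\omega$. These operators are isometries with mutually orthogonal ranges. Identify a matrix $X$ with $X\otimes1$, and define
\[
\sA=\sum_\alpha\cA_\alpha\otimes\ell_\alpha,\qquad \sK_\infty=\Kh+\sA-\sA^* .
\]
Then
\begin{equation}\label{eq:fock}
\sA^*X\sA=\fS[X],\qquad \|\sA\|\le\sigma .
\end{equation}
Let $\sK_j$ be the compression of $\sK_\infty$ to words of length at most $j$. For each $j\le\infty$, the operator $\sK_j$ has the form \eqref{eq:K}. The role of $\bL$ is played by an operator that is unit block lower bidiagonal in time and has norm at most $1+\|\Mh\|+2\sigma$. The derivations of \eqref{eq:Kinv} and \eqref{eq:stab} apply to such operators, so $\|\sK_j^{-1}\|\le c$ uniformly in $j$.

On the words ending in a given letter $\alpha$, the operator $\sK_{j+1}$ is a copy of $\sK_j$. This copy is coupled to the rest only through the blocks $\cA_\alpha$ and $-\cA_\alpha^T$ between the words $\emptyset$ and $\alpha$. Taking the Schur complement at $\emptyset$ shows inductively that $\cP_j$ is invertible and that $\cP_j^{-1}$ is the $(\emptyset,\emptyset)$ block of $\sK_j^{-1}$.

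Let $y=\sK_\infty^{-1}(f\otimes\emptyset)$, and let $y^{(j)}$ be its truncation to words of length at most $j$. Then $\|\sK_jy^{(j)}-f\otimes\emptyset\|\le\|\sK_\infty\|\,\|y-y^{(j)}\|\to0$. Uniform invertibility gives $\sK_j^{-1}(f\otimes\emptyset)\to y$. So $\cP_j^{-1}$ converges to the $(\emptyset,\emptyset)$ block $X$ of $\sK_\infty^{-1}$, and $\cP_j$ converges to $\cP=\Kh+\fS[X]$, with $\cP X=I$. This proves \eqref{eq:dyson} and the bounds on $\cP^{\pm1}$. The form of $\cP^{-1}$ follows from \eqref{eq:Kinv} applied to $\sK_\infty$, whose Schur complement has norm at most $c_1$.

The same self-similarity gives $y_\emptyset=\cP^{-1}f$ and $y_{\alpha\omega}=-\cP^{-1}\cA_\alpha y_\omega$. Hence $\sum_{|\omega|=j}\|y_\omega\|^2=y_\emptyset^T\fT^j[I]y_\emptyset$. Since $\|y\|\le c\|y_\emptyset\|$ and $y_\emptyset$ is arbitrary, the sum $Y=\sum_{j\ge0}\fT^j[I]$ satisfies $I\preceq Y\preceq cI$. Therefore $\fT[Y]=Y-I\preceq(1-1/c)Y$, and $\fT^j[I]\preceq c\,(1-1/c)^jI$.
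\end{proof}

In the next two proofs, $\cA_\alpha=\cA_\alpha^++\cA_\alpha^-$ always denotes the skew-symmetric family, so that $\cV=\cV(g)=\sum g_\alpha\cA_\alpha$. We write $\sA_*$ for the corresponding operator, which satisfies \eqref{eq:fock} with $\fS_*$. The operators $\ell_\alpha+\ell_\alpha^*$ form a free semicircular family, so $\cV_{\rm free}=\sA_*-\sA_*^*$, and its norm is at most $2\sigma$. By Assumption A(b),
\begin{equation}\label{eq:cov}
\E\langle X,\cV\rangle^2\le\frac2w\|X\|_F^2,\qquad\text{equivalently}\qquad \|\cV(h)\|_F^2\le\frac2w\|h\|^2 .
\end{equation}
Define matrix polynomials $\Phi_j$ in $\cV$ by the power series
\begin{equation}\label{eq:gen}
\sum_{j\ge0}\zeta^j\Phi_j=(\cP+\zeta\cV-\zeta^2\Xi)^{-1}.
\end{equation}
With $\Phi_{-1}=0$ and $\partial_\alpha=\partial/\partial g_\alpha$, we have
\begin{equation}\label{eq:rec}
\Phi_0=\cP^{-1},\qquad \cP\Phi_{j+1}=-\cV\Phi_j+\Xi\Phi_{j-1},\qquad
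\partial_\alpha\Phi_j=-\sum_{a=0}^{j-1}\Phi_a\cA_\alpha\Phi_{j-1-a}.
\end{equation}
Since $\cK=\cP-\Xi+\cV$, the recurrence \eqref{eq:iter} reads $\cP u_{k+1}=f-\cV u_k+\Xi u_{k-1}$. Its increments are therefore $v_j:=u_j-u_{j-1}=\Phi_jf$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We show that the increments $v_j$ are asymptotically orthogonal, and that no solver can predict any part of $v_j$ in fewer than $j$ rounds.

Condition (c) implies $(\log n)^3/w\to0$. By (T1), $\|\cV\|$ has bounded moments of all orders, and $\|\cV\|\le2\sigma+1$ with probability tending to one. By \eqref{eq:stab}, $\|\cK^{-1}\|$ also has bounded moments.

We write $X\approx Y$ if $\E\|X-Y\|\to0$, uniformly over the solver and over any deterministic factors of bounded norm. Every quantity to which we apply this notation has bounded moments of all orders. By H\"older's inequality, the convergence then holds in every $L^p$ with $p<\infty$, and it survives multiplication by such quantities. It also survives conditional expectation. All indices are fixed as $s\to\infty$.

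\medskip\noindent\emph{Step 1: concentration.} For unit vectors $y,z$ we have $y^T\fS_*[X]z=\tr(X\Theta)$, where $\Theta=\E[\cV^Tz\,y^T\cV]$. By \eqref{eq:cov}, $\|\Theta\|\le2/w$. The nuclear norm of $\Theta$ is at most $\E[\|\cV^Tz\|\,\|\cV^Ty\|]\le\sigma^2$. Hence $\|\Theta\|_F^2\le2\sigma^2/w$.

For fixed $X_1,X_2$, the Gaussian variable $y^T\fS_*[X_1\cV(g')X_2]z$ thus has variance at most $4\sigma^2\|X_1\|^2\|X_2\|^2/w^2$. Maximising over $1/4$-nets of the unit sphere, each of size at most $9^{2n}$, gives
\[
\E\|\fS_*[X_1\cV(g')X_2]\|\le c\,\|X_1\|\,\|X_2\|\sqrt n/w .
\]
By (T3), \eqref{eq:rec} and (c), it follows that $\fS_*[Y\Phi_j]\approx\fS_*[Y\,\E\Phi_j]$ for every bounded deterministic $Y$.

\medskip\noindent\emph{Step 2: means.} By \eqref{eq:close} and \eqref{eq:dyson}, $\fS_*[\Phi_0]\approx\Xi$. We claim that
\begin{equation}\label{eq:mean}
\E\Phi_j\approx0\quad\text{and}\quad\fS_*[Y\Phi_j]\approx0\qquad(j\ge1).
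\end{equation}
The second statement follows from the first by Step 1. Integration by parts and the skew-symmetry of $\cA_\alpha$ give
\begin{equation}\label{eq:ibp}
\E[\cV\Phi_j]=\sum_\alpha\cA_\alpha\,\E\,\partial_\alpha\Phi_j=\sum_{a=0}^{j-1}\E\bigl[\fS_*[\Phi_a]\,\Phi_{j-1-a}\bigr].
\end{equation}
If \eqref{eq:mean} holds for the indices $1,\dots,j-1$, the right-hand side is $\approx\Xi\,\E\Phi_{j-1}$. Then \eqref{eq:rec} gives $\E\Phi_{j+1}\approx0$. This proves \eqref{eq:mean} by induction.

\medskip\noindent\emph{Step 3: orthogonality.} Let $W$ be bounded and deterministic, and put $Y=W\cP^{-1}$. By \eqref{eq:rec},
\[
\E[\Phi_j^TW\Phi_{l+1}]=-\E[\Phi_j^TY\cV\Phi_l]+\E[\Phi_j^TY\Xi\Phi_{l-1}] .
\]
Integrate by parts in the first term. As in \eqref{eq:ibp}, the derivatives of $\Phi_l$ cancel the second term up to $o(1)$. The derivatives of $\Phi_j^T$ contribute
\[
\sum_{a=0}^{j-1}\E\bigl[\Phi_{j-1-a}^T\,\fS_*[\Phi_a^TY]\,\Phi_l\bigr].
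\]
Since $\fS_*[\Phi_a^TY]=\fS_*[Y^T\Phi_a]^T$, only the term $a=0$ survives. Hence $\E[\Phi_j^TW\Phi_{l+1}]\approx\E[\Phi_{j-1}^T\fT[W]\Phi_l]$. We repeat this until one index is zero, and then use \eqref{eq:mean}. The result is
\begin{equation}\label{eq:orth}
\E[v_j^TWv_l]=\begin{cases}u_0^T\,\fT^j[W]\,u_0+o(1),&j=l,\\ o(1),&j\ne l.\end{cases}
\end{equation}

\medskip\noindent\emph{Step 4: the tail.} By \eqref{eq:iter}, $u-u_J=\cK^{-1}(\cP v_{J+1}+\Xi v_J)$. On the event $\|\cV\|\le2\sigma+1$ we have $\|\cK^{-1}\|\le c$. The complementary event contributes $o(1)$ to $\E\|u-u_J\|^2$. So \eqref{eq:orth} and Proposition~\ref{pr:exist} give
\begin{equation}\label{eq:tail}
\E\|u-u_J\|^2\le c\,\theta_0^{2J}+o(1),
\end{equation}
with $c$ independent of $J$. Let first $s\to\infty$ and then $J\to\infty$. Part (i) follows from \eqref{eq:orth} and \eqref{eq:tail}. Part (iii) follows from \eqref{eq:mean} and \eqref{eq:tail}, since both are uniform in $f$.

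\medskip\noindent\emph{Step 5: what a solver learns.} Let $\cF_t$ be the $\sigma$-algebra generated by the seed and the answers of the first $t$ rounds. Each round reveals $2nm$ linear functionals of $g$. Let $\Pi_t$ be the orthogonal projector onto the span of the functionals of the first $t$ rounds, with $\Pi_0=0$. It is $\cF_{t-1}$-measurable, and $\cF_t$ is generated by $\cF_{t-1}$ and $(\Pi_t-\Pi_{t-1})g$. Orthogonal components of a standard Gaussian vector are independent. By induction on $t$, the vector $(I-\Pi_t)g$ therefore has law $\mathcal N(0,I-\Pi_t)$ given $\cF_t$.

For $k\ge1$ put
\[
\cV_t=\cV\bigl((\Pi_t-\Pi_{t-1})g\bigr),\qquad \overline\cV=\sum_{t=1}^k\cV_t=\E[\cV\mid\cF_k],\qquad \cV'=\cV-\overline\cV .
\]
Given $\cF_{t-1}$, the matrix $\cV_t$ is centred Gaussian; write $\fS^{(t)}[X]=\E[\cV_tX\cV_t^T\mid\cF_{t-1}]$ for its covariance map. Given $\cF_k$, the matrix $\cV'$ is centred Gaussian with covariance map $\fS'=\fS_*-\sum_t\fS^{(t)}$. The matrices $Y_t=\fS^{(t)}[I]$ satisfy $0\preceq Y_t\preceq\sigma^2I$, and $\tr Y_t\le4nm/w$ by \eqref{eq:cov}. Define
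\[
\delta=\frac{\sqrt{mn\log n}}{w}\to0,\qquad \epsilon=\frac{\delta}{\log n},\qquad
U=\Bigl(I+\epsilon^{-1}\sum_{t=1}^kY_t\Bigr)^{-1}.
\]
The matrix $U$ is $\cF_{k-1}$-measurable. It acts as a smoothed projector onto the directions about which the $k$ rounds reveal little. It has three properties:
\begin{equation}\label{eq:U}
\|I-U\|_F^2\le4k\delta w,\qquad
\bigl\|U(\fS_*-\fS')[X]\bigr\|\le k\sigma\sqrt\epsilon\,\|X\|,\qquad
U\overline\cV U\approx0 .
\end{equation}
The first follows from $(I-U)^2\preceq I-U\preceq\epsilon^{-1}\sum_tY_t$. For the second, note that $UY_tU\preceq\epsilon I$, and that the Cauchy--Schwarz inequality gives $\|U\fS^{(t)}[X]\|\le\|UY_tU\|^{1/2}\|X\|\,\|Y_t\|^{1/2}$.

For the third, let $U_t=(I+Y_t/\epsilon)^{-1}$, which is $\cF_{t-1}$-measurable. Since $U^2\preceq U\preceq U_t$, we have $\|U\cV_tU\|\le\|U_t^{1/2}\cV_tU_t^{1/2}\|$. Given $\cF_{t-1}$, the last matrix is Gaussian and skew-symmetric. Its matrix variance is at most $U_t^{1/2}Y_tU_t^{1/2}\preceq\epsilon I$. By (T4), its expected norm is at most $c\sqrt{\epsilon\log n}=c\sqrt\delta$.

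\medskip\noindent\emph{Step 6: later increments are unpredictable.} We prove by induction on $k$ that
\begin{equation}\label{eq:key}
\E[v_j\mid\cF_k]\approx0\qquad\text{for every fixed }j>k .
\end{equation}
For $k=0$ this is \eqref{eq:mean}. Let $k\ge1$, assume the claim for $k-1$, and write $\mu_j=\E[v_j\mid\cF_k]$.

By \eqref{eq:rec} and \eqref{eq:cov}, the gradient of $z^Tv_j$ with respect to $g$ has squared length at most
\[
\frac2w\,\|z\|^2\Bigl(\sum_{a=0}^{j-1}\|\Phi_a\|\,\|\Phi_{j-1-a}\|\Bigr)^2 .
\]
Let $X\in\{I,\cP\}$. Apply the Poincar\'e inequality conditionally on $\cF_{k-1}$, and sum over the rows $z^T$ of $(I-U)X$. The first bound in \eqref{eq:U} yields
\[
\E\bigl\|(I-U)X\bigl(v_j-\E[v_j\mid\cF_{k-1}]\bigr)\bigr\|^2\le c\,\delta .
\]
By the induction hypothesis, $(I-U)Xv_j\approx0$ for $j\ge k$. Conditioning on $\cF_k$ gives
\begin{equation}\label{eq:deloc}
(I-U)\mu_j\approx0,\qquad (I-U)\cP\mu_j\approx0\qquad(j\ge k).
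\end{equation}

Now fix $j\ge k$. Condition \eqref{eq:rec} on $\cF_k$ and integrate by parts in $\cV'$, as in \eqref{eq:ibp}:
\[
\cP\mu_{j+1}=-\overline\cV\mu_j+\Xi\mu_{j-1}-\sum_{a=0}^{j-1}\E\bigl[\fS'[\Phi_a]\,v_{j-1-a}\mid\cF_k\bigr].
\]
Multiply on the left by $U$. By \eqref{eq:U}, $U\fS'[\Phi_a]\approx U\fS_*[\Phi_a]$. By Step 2, this is $\approx U\Xi$ for $a=0$ and $\approx0$ for $a\ge1$. The sum therefore cancels the memory term, and
\[
U\cP\mu_{j+1}\approx-U\overline\cV\mu_j=-(U\overline\cV U)\mu_j-U\overline\cV\,(I-U)\mu_j\approx0
\]
by \eqref{eq:U} and \eqref{eq:deloc}. Adding $(I-U)\cP\mu_{j+1}\approx0$ gives $\cP\mu_{j+1}\approx0$. Since $\cP^{-1}$ is bounded, \eqref{eq:key} follows.

\medskip\noindent\emph{Step 7: conclusion.} By \eqref{eq:tail} and \eqref{eq:key}, $\E[u-u_k\mid\cF_k]\to0$ in $L^2$. The output $\widetilde u$ is $\cF_k$-measurable, and the conditional mean minimises the mean-square error. With Jensen's inequality we obtain
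\[
\E\|u-\widetilde u\|_W^2\ge\E\|u\|_W^2-\E\bigl\|\E[u\mid\cF_k]\bigr\|_W^2\ge\E\|u\|_W^2-\E\|u_k\|_W^2-o(1).
\]
By part (i) and \eqref{eq:orth}, the right-hand side equals $e_k(f,W)-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
The matrices $\cP$ and $\Xi$ depend on $\Delta$ only through its covariance. In the non-Gaussian case we construct them, and $\sA_*$, from the Gaussian matrix with the same covariance.

Let $\mathcal Q(\zeta)=\cP+\zeta\cV-\zeta^2\Xi$ for complex $|\zeta|\le1/\theta$. By \eqref{eq:fock}, its free counterpart satisfies
\begin{equation}\label{eq:fact}
\mathcal Q_{\rm free}(\zeta)=(\cP-\zeta\sA_*^*)\,\cP^{-1}(\cP+\zeta\sA_*)+\zeta^2\bigl(\fS_*[\cP^{-1}]-\Xi\bigr).
\end{equation}
The last term is $o(1)$ by \eqref{eq:close}. Repeated use of \eqref{eq:fock} and \eqref{eq:close} gives $\|(\cP^{-1}\sA_*)^j\|^2=\|\fT^j[I]\|+o(1)$ for fixed $j$. As $\theta>\rho$, there is a $j$ with $\limsup\|(\cP^{-1}\sA_*)^j\|<\theta^j$. The Neumann series then bounds $(\cP+\zeta\sA_*)^{-1}$ uniformly on the disc, for large $s$.

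Since $\cJ\sA_*\cJ=-\sA_*$, the adjoint of $\cP-\zeta\sA_*^*$ is $\cJ(\cP+\bar\zeta\sA_*)\cJ$. So the first factor in \eqref{eq:fact} obeys the same bound, and $\|\mathcal Q_{\rm free}(\zeta)^{-1}\|\le c_0$ on the disc, for some constant $c_0$ and large $s$.

Apply (T1), with $t=(\log4n)^{1/2}$, to the dilations of $\mathcal Q(\zeta)$ and $\cV$. In the non-Gaussian case apply also (T2), with $t=2\log4n$. Here $\sigma_X\le c$ and $v_X^2\le c/w$, so all error terms tend to zero. Hence, for each fixed $\zeta$ and with probability tending to one, the smallest singular value of $\mathcal Q(\zeta)$ is at least $1/(2c_0)$, and $\|\cV\|\le2\sigma+1$.

On the latter event $\mathcal Q$ is Lipschitz in $\zeta$ with a bounded constant. A fixed finite net of the disc therefore gives $\|\mathcal Q(\zeta)^{-1}\|\le4c_0$ on the whole disc, with probability tending to one. Cauchy's estimates for \eqref{eq:gen} yield $\|\Phi_j\|\le4c_0\theta^j$ for all $j$. Finally $\mathcal Q(1)=\cK$, so $u-u_k=\sum_{j>k}\Phi_jf$.
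\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:flux}]
Since $\Gamma\le\beta\max_i\xi_i$, it suffices to bound the $\xi_i$. We show that they cannot stay large for long, and cannot grow quickly.

Write $G=H^TR^{-1}H$, $\bD'=\bD+\Xi_1$ and $\bG'=\bG+\Xi_2$. Denote the diagonal blocks of $\bD$, $\bD'$ and $\bG'$ by $D_i$, $D_i'$ and $G_i'$. Let $X$ be the $2n\times n$ matrix obtained by stacking $\bD'^{-1/2}\Lh$ on $\bG'^{1/2}$. By \eqref{eq:schur}, $X\bC X^T$ is an orthogonal projector. By \eqref{eq:Kinv} applied to $\cP$, its diagonal blocks are
\[
\bD'^{-1/2}\Lh\bC\Lh^T\bD'^{-1/2}=I-\bD'^{1/2}\Lambda\bD'^{1/2}\qquad\text{and}\qquad \bG'^{1/2}\bC\bG'^{1/2}.
\]
In particular $\Lambda\preceq\bD'^{-1}$ and $\Lh\bC\Lh^T\preceq\bD'$.

Let $\mathcal I$ be a set of $l$ consecutive times. The rows of $X$ belonging to these times involve at most $(l+1)s$ columns. The corresponding principal submatrix of the projector thus has rank, and hence trace, at most $(l+1)s$. This means that
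\[
\sum_{i\in\mathcal I}\bigl(\tr(G_i'C_i)-\tr(D_i'\Lambda_i)\bigr)\le s .
\]
By \eqref{eq:scalars}, $\chi_i\tr C_i=\xi_{i+1}\tr\Lambda_{i+1}$ for $i<N$. Moreover $0\le\xi_i\tr\Lambda_i\le s$. The inflation terms therefore telescope, and
\begin{equation}\label{eq:flux}
\sum_{i\in\mathcal I}\bigl(\tr(GC_i)-\tr(D_i\Lambda_i)\bigr)\le2s .
\end{equation}

Put $T=\max\{(1+\beta^2+\sigma^2)/\beta,\ 4\beta^2/\gamma\}$, and suppose that $\xi_i,\xi_{i+1}\ge T$. Then $\Lambda_i,\Lambda_{i+1}\preceq I/T$, so $\tr(D_i\Lambda_i)\le\gamma s/(4\beta)$ and $\chi_i\le\sigma^2/T$. The $i$th diagonal block of $\bC^{-1}$ satisfies
\[
D_i'^{-1}+\Mh^TD_{i+1}'^{-1}\Mh+G+\chi_iI\preceq2\beta I .
\]
Since $C_i$ dominates the inverse of this block, $\tr(GC_i)\ge\gamma s/(2\beta)$. The $i$th term in \eqref{eq:flux} is thus at least $\gamma s/(4\beta)$. Consequently, at most $8\beta/\gamma+1$ consecutive values $\xi_i$ can be $T$ or larger.

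Finally, let $x\sim\mathcal N(0,\bC)$ and set $x_{-1}=0$. The inequality $\Lh\bC\Lh^T\preceq\bD'$ gives $\E\|x_i-\Mh x_{i-1}\|^2\le s(\beta+\xi_i)$. By the triangle inequality in $L^2$ and \eqref{eq:scalars},
\[
\sqrt{\xi_{i+1}}\le(\beta+\sigma)\sqrt{\xi_i}+\sigma\sqrt\beta .
\]
As $\xi_0=0$, every $\xi_i$ is reached from a value below $T$ in at most $8\beta/\gamma+1$ such steps. This gives the required bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ex}]
Conjugating both block components by $\diag(I,\Mh,\dots,\Mh^N)$ preserves $\fS$ and $\cE$, and replaces $\Mh$ by $I$. All matrices in the definition of $\varepsilon_k$ then have the form $X\otimes I_s$. So we may take $s=1$, keeping $\fS=\fS_{\rm d}$.

Construct $\sK_\infty$ as in the proof of Proposition~\ref{pr:exist}, but with time running over $\mathbb Z$. Its compression to the times $0,\dots,N$, and to words in the letters acting on these times, is the operator of the finite window. All these operators are uniformly bounded and have symmetric part at least $\min(q,1/r)I$.

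Move the time origin to any point whose distance from both ends of the window tends to infinity. The truncation argument in that proof shows that $\cP^{-1}$ and $\cP^{-T}$ converge strongly to shift-invariant operators. By \eqref{eq:scalars}, $\xi_i$ and $\chi_i$ then tend to constants $\xi$ and $\chi$. Put $y^2=(q+\xi)(1/r+\chi)$. A Fourier transform turns \eqref{eq:scalars} into
\[
\xi=\sigma^2(q+\xi)\varphi,\qquad \chi=\sigma^2(1/r+\chi)\varphi,\qquad
\varphi=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{2-2\cos\omega+y^2}=\frac1{y\sqrt{4+y^2}} .
\]
Hence $\xi/q=r\chi$. Call this value $\Gamma_\infty$. Then $y=(1+\Gamma_\infty)/\tau$, and the stated equation follows.

In the limit $\Xi_0=\Gamma_\infty\cE$. The identity $\fT[\cE+\Xi_0]=\Xi_0$ then gives
\[
\fT^k[\Xi_0]=\Bigl(\frac{\Gamma_\infty}{1+\Gamma_\infty}\Bigr)^{k+1}(\cE+\Xi_0).
\]
By the proof of Theorem~\ref{th:sum}, $\varepsilon_k$ is the ratio of the traces of $\cP^{-1}\cE\cP^{-T}\fT^k[\Xi_0]$ and $\cP^{-1}\cE\cP^{-T}(\cE+\Xi_0)$. Products and the map $\fS$ preserve bounded strong convergence. After division by $N+1$, both traces therefore converge to the corresponding traces per time step of the limiting operators. Their ratio is the value claimed.
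\end{proof}

\section*{Appendix B}

For the model \eqref{eq:iso}, the recurrence \eqref{eq:iter} can be written with $s\times(N+1)$ matrices, in the matrix-oriented style of \cite{PT}. Let $Y=[\eta_0,\dots,\eta_N]$ and $X=[x_0,\dots,x_N]$ hold the two parts of the iterate. Let $b_0,\dots,b_N$ and $d_0,\dots,d_N$ be the blocks of $b$ and $d$.
\begin{enumerate}
\item Compute $\xi$ and $\chi$ by iterating \eqref{eq:scalars} from zero, and set up a solver for \eqref{eq:schur}.
\item Set $(Y,X)=\cP^{-1}f$ and $(\delta Y,\delta X)=(Y,X)$.
\item In one parallel round, compute $M_ix_{i-1}$ and $M_i^T\eta_i$ for $i=1,\dots,N$.
\item Form
\begin{align*}
F_1&=[b_0,\dots,b_N]-[B\eta_0,Q\eta_1,\dots,Q\eta_N]-X+[0,M_1x_0,\dots,M_Nx_{N-1}]-\delta Y\diag(\xi),\\
F_2&=H^TR^{-1}([d_0,\dots,d_N]-HX)+Y-[M_1^T\eta_1,\dots,M_N^T\eta_N,0]-\delta X\diag(\chi).
\end{align*}
\item Set $(\delta Y,\delta X)=\cP^{-1}(F_1,F_2)$ and add it to $(Y,X)$. Return to step 3 until the iteration budget is spent.
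\end{enumerate}

\end{document}
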